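\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathrm I}
\newcommand{\bX}{\mathbf X}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hg}{\widehat g}
\newcommand{\hH}{\widehat H}
\newcommand{\hth}{\widehat\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Optimal Doubly Protected Estimators for Quantiles with Missing Data and Arbitrary Regression Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a response $Y$ is missing at random, its quantiles can be estimated by combining a fit of the propensity score with a fit of the regression model $Y=g(\bX)+u$. Molina, Sued, Valdora and Yohai proved that one such combination is consistent whenever either fit is consistent. They assume uniformly convergent fits, a limiting propensity bounded away from zero and a continuous residual distribution. We construct quantile estimators that are consistent without these three conditions, and we determine the minimax rate of the problem when the fitted propensity is bounded below. With a fraction $\eps$ of arbitrary outliers, the rate is $n^{-1/2}+\eps+\rho$, where $\rho$ is an explicit function of the errors $a$ and $b$ of the two fits, a bound on the concentration function of $u$, and the smoothness $s$ of the distribution function of $Y$. For root mean square errors and an unrestricted law of $u$,
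\[
\rho=\min\{ab^{1/3},\ (ab)^{s/(s+1)},\ b^{2s/(2s+1)}\}.
\]
Our estimator attains the minimax rate without knowing $a$, $b$, $\eps$ or the law of $u$. The usual augmented inverse probability weighted estimators can miss it by a power of $n$, even for a fixed continuous error distribution.
\end{abstract}

\section{Introduction}

Suppose that a response $Y$ is recorded only when an indicator $A$ equals one, and that $A$ is independent of $Y$ given a vector of covariates $\bX$. This is the missing at random (MAR) assumption. The distribution function $F_0$ of $Y$ can then be recovered either from the propensity score $\pi(\bX)=\PP(A=1\mid\bX)$ or from a model for $Y$ given $\bX$. Augmented inverse probability weighted (AIPW) estimators \cite{rrz} use both. They are called doubly protected because one correct model is enough for consistency.

For quantiles, doubly protected estimators were given by Zhang et al.\ \cite{zhang} and D\'iaz \cite{diaz}. Molina et al.\ \cite{msvy}, building on \cite{sy}, considered the semiparametric model
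\begin{equation}\label{model}
Y=g(\bX)+u,\qquad u\ \text{independent of }(\bX,A),
\end{equation}
in which the distribution $G$ of $u$ is left unspecified; see also \cite{svy}. Their main result, Theorem 2 of \cite{msvy}, starts from any two fits $\hpi$ and $\hg$. It assumes that $\hpi$ converges uniformly to a limit bounded away from zero, that $\hg$ converges uniformly on compact sets, and that the limiting residual distribution is continuous. If one of the two limits is correct, their estimators of $F_0$ and of its quantiles are strongly consistent. The theorem gives no rate and does not allow outliers. Resistance to outliers in $A$ is mentioned there as an open problem, together with the extreme weights caused by outliers in $\bX$.

Later work has gone in several directions. Han et al.\ \cite{han} combine several parametric working models. Wu, Li and Shepherd \cite{wu} obtain double protection and asymptotic normality with a transformation model. Resistance to outliers is studied in \cite{bianco,cantoni,cizek}. For general fits, Kallus, Mao and Uehara \cite{kallus} obtain efficient quantile estimators under rate conditions on the estimates of $\pi$ and of $\PP(Y\le y\mid\bX)$, together with regularity of the latter in $y$. Balakrishnan, Kennedy and Wasserman \cite{bkw} introduced a minimax framework in which only the errors of the fits are constrained. In that framework, Jin and Syrgkanis \cite{js} proved that AIPW estimators of means are optimal, with error $n^{-1/2}$ plus the product of the two errors, and they extended the optimality of first order corrections to many linear functionals of a regression. Improvements under additional structure, or in partially linear models, appear in \cite{bonvini,jms,gu}.

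These results do not give the optimal rate in model \eqref{model}. There $F_0(y)=\EE\,G\{y-g(\bX)\}$ is a nonlinear functional of $g$. Unless $G$ has a bounded density, an error in $g$ can produce a much larger error in $\PP(Y\le y\mid\bX)$. In this paper we strengthen Theorem 2 of \cite{msvy} in three ways.
\begin{enumerate}
\item We obtain strong consistency of the quantiles without uniform convergence, without a lower bound on the propensity and without continuity, in the presence of $o(n)$ arbitrary outliers in $(\bX,A,Y)$. This requires a new estimator, since the one in \cite{msvy} can be inconsistent when continuity is dropped.
\item We determine the minimax rate, up to constants, for every bound on the concentration function of $G$ and every H\"older smoothness $s\ge1$ of $F_0$. When $s=1$ the result is sharp for each individual $G$, even if $G$ is known. The product of the two errors is in general not attainable.
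\item We show that AIPW estimators are not minimax in this model. Smoothness of the marginal distribution $F_0$ alone can give a polynomially faster rate, and we show that it cannot be exploited by any estimator that is root-$n$ consistent for all Lipschitz $F_0$ when the propensity is exact.
\end{enumerate}

Section \ref{sec:frame} describes the setting and Section \ref{sec:est} defines the estimator. Consistency is established in Section \ref{sec:cons}. Section \ref{sec:rates} contains the rates, their optimality and the asymptotic distribution. In Section \ref{sec:ex} we work out some examples. All proofs are in the Appendix.

\section{Estimating the quantiles of $Y$ from two fits}\label{sec:frame}

Throughout, $\bX\in\RR^d$, MAR holds and $\bar\pi=\PP(A=1)>0$. Model \eqref{model} is assumed only where stated. We write $T_p(F)=\inf\{y:F(y)\ge p\}$ and $\theta_p=T_p(F_0)$.

We are given measurable fits $\hpi:\RR^d\to(0,1]$ and $\hg:\RR^d\to\RR$. They are independent of a \emph{clean sample} of $n$ i.i.d.\ copies of $(\bX,A,AY)$; typically they are computed from another part of the data. The sample that we observe is obtained by replacing at most $\eps n$ clean observations by arbitrary ones, where $0\le\eps\le1$. The replacements may be random and may depend on the clean sample and on the fits. Empirical means over the observed and the clean sample are denoted by $\PP_n$ and $\PP_n^0$. The symbols $\PP$, $\EE$ and $\|\cdot\|_\mu$ refer to a new observation, with the fits and the sample held fixed. For functions of $y$, $\|\cdot\|$ is the supremum norm.

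Let $\hH$ be the empirical distribution of the residuals $Y_i-\hg(\bX_i)$ with $A_i=1$, or the point mass at zero if there are none. The estimator of \cite{msvy} is
\begin{equation}\label{old}
\widehat F_{\rm NOR}=\widehat F^{w}_Y+(\widehat F_g-\widehat F^{w}_g)*\hH .
\end{equation}
Here $\widehat F_g$ is the empirical distribution of the $\hg(\bX_i)$, while $\widehat F^w_Y$ and $\widehat F^w_g$ are the distributions of the $Y_i$ and of the $\hg(\bX_i)$ with weights proportional to $A_i/\hpi(\bX_i)$.

For $s\ge1$, let $\ell=\lceil s\rceil-1$ and
\[
[F]_s=\sup_{x\ne y}\frac{|F^{(\ell)}(x)-F^{(\ell)}(y)|}{|x-y|^{s-\ell}} .
\]
We denote by $\cF(s,L)$ the set of distribution functions with $[F]_1\le L$ and $[F]_s\le L$. In particular, $F\in\cF(1,L)$ means that $F$ has a density bounded by $L$. These sets are closed under mixtures and under convolution with any distribution.

\section{The proposed estimator}\label{sec:est}

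\subsection{Truncation and smoothing}

For $M\ge1$, let $v_M=\min(1/\hpi,M)$ and $\tau_M=(1-M\hpi)_+$, and consider the AIPW estimator with truncated weights,
\begin{equation}\label{FM}
\widehat F_M(y)=\PP_n\Big[Av_M(\bX)\II_{\{Y\le y\}}+\{1-Av_M(\bX)\}\hH\{y-\hg(\bX)\}\Big].
\end{equation}
Choose $s\ge1$, $L\ge1$ and a bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int z^iK(z)\,dz=0$ for $1\le i\le\ell$. Put $\kappa=\int|K|$ and $S_hF(y)=\int K(z)F(y-hz)\,dz$, so that $S_0F=F$. By Taylor's formula,
\begin{equation}\label{taylor}
\|S_hF-F\|\le\kappa Lh^s\qquad\text{for }F\in\cF(s,L).
\end{equation}

Choose also a maximal bandwidth $\bar h\in[0,1]$. For $0\le j\le J=\lceil\log_2n\rceil$, define
\[
r_j=2^{-j},\qquad M_j=\min\{M\ge1:\PP_n\tau_M\le r_j\},\qquad h_j=\min\{\bar h,(r_j/L)^{1/s}\},
\]
and $\widetilde F_j=S_{h_j}\widehat F_{M_j}$. A small $j$ means heavy truncation and heavy smoothing. The bias that they introduce has the known order $r_j$. In exchange, they reduce the effect of the outliers and of the error of $\hg$, whose sizes are unknown.

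\subsection{Combining the estimators}

For each $y$ consider the intervals
\[
I_j(y)=\big[\widetilde F_j(y)-3\kappa r_j,\ \widetilde F_j(y)+3\kappa r_j\big].
\]
Start at $\widetilde F_J(y)$, move to the nearest point of $I_{J-1}(y)$, from there to the nearest point of $I_{J-2}(y)$, and so on down to $I_0(y)$. Call the final point $\check F(y)$.

The function $\check F$ equals $0$ far to the left and $1$ far to the right, but it need not be monotone. Our estimators of $\theta_p$ and $F_0$ are
\begin{equation}\label{est}
\hth_p=\int_0^\infty\II_{\{\check F(y)<p\}}\,dy-\int_{-\infty}^0\II_{\{\check F(y)\ge p\}}\,dy,
\qquad \widehat F(y)=\int_0^1\II_{\{\hth_p\le y\}}\,dp .
\end{equation}
Since $\hth_p$ is nondecreasing and left continuous in $p$, $\widehat F$ is a distribution function and $\hth_p=T_p(\widehat F)$. If $\bar h=0$ there is no smoothing. We may then take $s=1$ and $\kappa=1$, and the estimator has no tuning parameter.

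The ingredients have precedents. Truncation of AIPW weights is studied, for instance, in \cite{dorn}, and kernel smoothed AIPW estimators are used for densities in \cite{kkk}. The use of a sequence of intervals is in the spirit of Lepski's method \cite{lepski,gn}, except that here the smoothing bias is the known quantity. Formula \eqref{est} is the monotone rearrangement of \cite{cfg}.

\section{Consistency}\label{sec:cons}

Let the fits, $\eps$ and $\bar h$ depend on $n$, with $s$, $L$ and $K$ fixed. We use the following assumptions.
\begin{itemize}
\item[B1:] $\eps_n\to0$ and $\bar h_n\to0$.
\item[B2:] Almost surely, $\lim_{t\downarrow0}\limsup_n\PP\{\hpi_n(\bX)\le t\}=0$.
\item[B3:] Either (i) almost surely, $\hpi_n(\bX)\to\pi(\bX)$ in $\PP$-probability, or (ii) model \eqref{model} holds and, almost surely, $\hg_n(\bX)\to g(\bX)$ in $\PP$-probability.
\end{itemize}
We do not assume that $F_0\in\cF(s,L)$, nor that the incorrect fit has a limit.

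\begin{theorem}\label{th:cons}
Assume B1--B3. Almost surely, $\hth_p\to\theta_p$ for every $p\in(0,1)$ such that $F_0(y)=p$ has at most one solution. Moreover, $\|\widehat F-F_0\|\to0$ almost surely if $F_0$ is continuous, and also if B3(i) holds and $\bar h_n=0$.
\end{theorem}

To compare with Theorem 2 of \cite{msvy}, compute the fits from the odd-numbered observations and apply \eqref{est}, with $\bar h=0$, to the even-numbered ones. The hypotheses of that theorem imply B2 and B3. When the regression fit is the correct one, they also imply that $F_0$ is continuous. Thus both of its conclusions hold for our estimator. Note also that B2 holds for a logistic fit with convergent coefficients, whatever the law of $\bX$. Hence the compact support required in Theorem 3 of \cite{msvy}, which excludes Gaussian covariates, is not needed.

\begin{remark}\rm
Theorem \ref{th:cons} is false for the estimator \eqref{old}. Let $X=0$ with probability $0.4$, and let $X$ be uniform on $(1,2)$ otherwise. Let $Y=X$ and $\pi\equiv1/2$. Take $\hpi(0)=1/12$, $\hpi=1/2$ elsewhere, and $\hg_n(x)=x+n^{-1}\II_{\{x=0\}}$. All the hypotheses of Theorem 2 of \cite{msvy} hold, except the continuity of the residual distribution. We have
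\[
\widehat F_{\rm NOR}(0)\to0.8+(0.4-0.8)\,0.4=0.64\quad\text{a.s.}
\]
So $T_{0.5}(\widehat F_{\rm NOR})\le0$ eventually, although the median of $Y$ is $7/6$.
\end{remark}

\section{Rates of convergence}\label{sec:rates}

The concentration function of $G$ is $Q_G(t)=\sup_z\PP(z\le u\le z+t)$. It is nondecreasing and subadditive. We call $\omega:(0,1]\to(0,1]$ a \emph{modulus} if it is nondecreasing and
\[
\omega(t)/t\le2\,\omega(h)/h\qquad\text{for }0<h\le t\le1 .
\]
Every $Q_G$ is a modulus. Let $\cG_\omega$ be the set of all $G$ with $Q_G\le\omega$ on $(0,1]$. For $\omega\equiv1$, this is the set of all distributions.

Fix $c\in(0,1/2]$, $L\ge1$ and $\mu,\nu\in[2,\infty]$. Given $a\in[0,1]$, $b\in(0,1]$ and a set $\cG$ of distributions, let $\cP_s(\cG;a,b)$ be the set of triples $(\PP,\hpi,\hg)$ such that \eqref{model} holds with $G\in\cG$, and
\[
F_0\in\cF(s,L),\quad \bar\pi\ge c,\quad \hpi(\bX)\ge c\ \text{a.s.},\quad
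\|\hpi-\pi\|_\mu\le a,\quad\|\hg-g\|_\nu\le b .
\]
Define
\begin{equation}\label{mad}
m(h)=\frac h{\omega(h)},\qquad \alpha(h)=\min\{1,\,a\,m(h)^{-1/\mu}\},\qquad \delta(h)=\min\{h,\,b\,m(h)^{-1/\nu}\},
\end{equation}
and
\begin{equation}\label{rho}
\rho_s(\omega)=\sup_{0<h\le1}\min\{h^s,\ \alpha(h)\delta(h)\}.
\end{equation}

The formula can be read as follows. A fraction of order $m(h)$ of the population can have its regression values in a window of length $h$ while the density of $Y$ stays bounded. On that fraction, $\hpi$ and $\hg$ can be wrong by $\alpha(h)$ and $\delta(h)$. Together these errors can hide a bump in $F_0$ of width $h$ and height $\alpha(h)\delta(h)$. Smoothness excludes bumps higher than $h^s$.

\subsection{A finite sample bound}

\begin{theorem}\label{th:upper}
Let $(\PP,\hpi,\hg)\in\cP_s(\cG_\omega;a,b)$. Assume that either
\begin{itemize}
\item[(a)] $\bar h=0$, and put $\rho=\rho_1(\omega)$; or
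\item[(b)] $\bar h^s\ge\min\{1,2\rho_s(\omega)\}$, and put $\rho=\rho_s(\omega)$.
\end{itemize}
Then for every $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{0<p<1}|F_0(\hth_p)-p|\le\|\widehat F-F_0\|\le C\Big(\sqrt{\frac{1+x}n}+\eps+\rho\Big),
\]
where $C$ depends only on $c$, $L$ and $K$.
\end{theorem}

The estimator does not use $a$, $b$, $\mu$, $\nu$, $\omega$, $c$ or $\eps$. Condition (b) always holds for $\bar h=1$. It also holds for $\bar h=1/\log n$ and large $n$ whenever $\rho_s(\omega)$ decreases as a power of $n$, and this choice is covered by Theorem \ref{th:cons} as well. If the density of $Y$ is at least $f>0$ near $\theta_p$, the bound divided by $f$ holds for $|\hth_p-\theta_p|$ as soon as it is small enough. Outliers in the data used for the fits act only through $a$ and $b$, so the fits should themselves be robust.

\subsection{Optimality}

In the next two theorems, an estimator is any possibly randomized function of the observed sample and the fits. It may also depend on $\eps$ and on all the parameters of the class. For a single distribution $G$, define
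\[
\rho'_s(G)=\sup_{0<h\le1}\min\Big\{h^s,\ Q_G(h)\min(1,ah^{-1/\mu})\min(h,bh^{-1/\nu})\Big\}.
\]

\begin{theorem}\label{th:lower}
Fix $p\in(0,1)$ and consider any of the following cases:
\begin{itemize}
\item[(i)] $\cG=\cG_\omega$ for a modulus $\omega$, $s\ge1$ and $\rho=\rho_s(\omega)$;
\item[(ii)] $\cG=\{G\}$ for an arbitrary $G$, $s=1$ and $\rho=\rho_1(Q_G)$;
\item[(iii)] $\cG=\{G\}$ for an arbitrary $G$, $s\ge1$ and $\rho=\rho_s'(G)$.
\end{itemize}
For every estimator $\widetilde\theta$ there are a member of $\cP_s(\cG;a,b)$ and a contamination of at most $\eps n$ observations such that, with probability at least $1/4$,
\[
|F_0(\widetilde\theta)-p|\ge c_1\,(n^{-1/2}+\eps+\rho).
\]
The constant $c_1>0$ depends only on $p$, $s$ and $\omega(1)$ or $Q_G(1)$.
\end{theorem}

Since $|F_0(\widetilde\theta)-p|\le L|\widetilde\theta-\theta_p|$ and $|F_0\{T_p(F)\}-p|\le\|F-F_0\|$, the same lower bounds hold for the error of the quantile and for the uniform error of an estimator of $F_0$. By case (i), the minimax rate over $\cP_s(\cG_\omega;a,b)$ is
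\[
n^{-1/2}+\eps+\rho_s(\omega).
\]
By case (ii), if $Y$ is only known to have a bounded density, the estimator without tuning parameters has the optimal rate at every $G$. For a single $G$ and $s>1$, we do not claim that the bounds always agree. Section \ref{sec:ex} gives cases in which they do.

The next result shows that an estimator which is always accurate under an exact propensity gains nothing from smoothness.

\begin{theorem}\label{th:aipw}
Let $\rho^\circ=\rho_1(\omega)$ in case (i) and $\rho^\circ=\rho_1'(G)$ in case (iii), and let $\eps=0$. For every estimator $\widetilde\theta$ there is a member of
\[
\cP_1(\cG;0,b)\cup\cP_s(\cG;a,b)
\]
at which $|F_0(\widetilde\theta)-p|\ge c_1\rho^\circ$ with probability at least $1/4$.
\end{theorem}

When $\hpi=\pi\ge c$, both $\|\widehat F^w_Y-F_0\|$ and $\|\widehat F_g-\widehat F_g^w\|$ in \eqref{old} are $O_P(n^{-1/2})$ uniformly, by \eqref{zeta} below. Thus $T_p(\widehat F_{\rm NOR})$ has error $O_P(n^{-1/2})$ on $\cP_1(\cG;0,b)$. If $\sqrt n\rho^\circ\to\infty$, Theorem \ref{th:aipw} forces its worst error on $\cP_s(\cG;a,b)$ to be at least of order $\rho^\circ$, however large $s$ is. The same applies to an AIPW estimator that uses $\hpi$ and any conditional distribution function fitted on a separate part of the sample. Indeed, when $\hpi=\pi$ it is an unbiased average of bounded terms, each a difference of monotone functions of $y$. The theorem also shows that one cannot adapt to both $s$ and $a$, which is why our estimator takes $s$ as an input.

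\subsection{Asymptotic distribution}

Let
\[
\varphi_y=G\{y-g(\bX)\}+\frac A{\pi(\bX)}\big[\II_{\{Y\le y\}}-G\{y-g(\bX)\}\big].
\]

\begin{theorem}\label{th:clt}
Fix $\PP$. Assume that the hypotheses of Theorem \ref{th:upper} hold for each $n$, with $a_n\to0$, $b_n\to0$ and $\rho_n+\eps_n=o(n^{-1/2})$. If $F_0$ has a derivative $f>0$ at $\theta_p$, then
\[
\hth_p-\theta_p=-f^{-1}(\PP_n^0\varphi_{\theta_p}-p)+o_P(n^{-1/2}).
\]
In particular, $\sqrt n(\hth_p-\theta_p)$ converges in distribution to $\mathcal N\{0,{\rm Var}(\varphi_{\theta_p})/f^2\}$.
\end{theorem}

This variance is the efficiency bound of the nonparametric MAR model \cite{diaz,kallus}. For clean data split in two halves, exchanging their roles and averaging the two estimates gives the same expansion with the full sample size.

\section{Examples}\label{sec:ex}

\textbf{The product rate.} If $\mu=\nu=\infty$, then $\rho_s(\omega)=ab$ for every $\omega$. Thus uniformly accurate fits give the product rate with no condition on $G$. If $G$ has a bounded density and $\omega=Q_G$, then $m$ is bounded above and below, and $\rho_s(\omega)\asymp ab$ for all $\mu$ and $\nu$.

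\medskip\noindent
\textbf{Unrestricted errors.} Let $\omega\equiv1$ and $\mu=\nu=2$. Then \eqref{rho} is the maximum over $h$ of the smaller of the increasing function $\min(h^s,ah^{1/2})$ and the decreasing function $\min(bh^{-1/2},ab/h)$. It equals the least of the four values at which an increasing term meets a decreasing one. One of these, $(ab)^{1/2}$, is redundant, and therefore
\[
\rho_s=\min\{ab^{1/3},\ (ab)^{s/(s+1)},\ b^{2s/(2s+1)}\},\qquad\rho_1=\min\{ab^{1/3},\ b^{2/3}\}.
\]
The same rates are minimax at any fixed $G$ with an atom, because then $\rho_s'(G)\asymp\rho_s$. If $a=b=r$, AIPW estimators need $r=O(n^{-3/8})$ to be uniformly root-$n$ consistent. For $s\ge2$ and $\eps=O(n^{-1/2})$, the necessary and sufficient condition for the existence of such an estimator is $r=O(n^{-(s+1)/(4s)})$, and the exponent approaches $1/4$ as $s$ grows.

\medskip\noindent
\textbf{Chi-square errors.} Let $u$ have a $\chi^2_1$ distribution, possibly shifted, so that $G$ is continuous and $Q_G(h)\asymp h^{1/2}$. Let $\mu=\nu=2$, $a=b=r$ and $s\ge5/2$. Since $\alpha(h)\delta(h)\le Cr^2h^{-1/2}$, we get $\rho_s(Q_G)\le Cr^{4s/(2s+1)}$. Taking $h=r^{4/(2s+1)}\ge r^{2/3}$ shows that $\rho'_s(G)$ is at least of this order. Taking $h=r^{2/3}$ shows that $\rho_1'(G)$ is at least of order $r^{5/3}$.

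Table \ref{tab} collects these comparisons.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Errors & Fits & AIPW, at least & Minimax, attained by $\hth_p$\\
\hline
bounded density & $a=b=r$ & $r^2$ & $r^2$\\
$\chi^2_1$, $s\ge5/2$ & $a=b=r$ & $r^{5/3}$ & $r^{4s/(2s+1)}$\\
unrestricted, $s\ge2$ & $a=b=r$ & $r^{4/3}$ & $r^{2s/(s+1)}$\\
unrestricted, $s\ge1$ & $a=1$, $b=r$ & $r^{2/3}$ & $r^{2s/(2s+1)}$\\
\hline
\end{tabular}
\caption{Order of the worst error for $\mu=\nu=2$, apart from $n^{-1/2}+\eps$.}\label{tab}
\end{table}

\section{Appendix}

We first prove two lemmas that are used in Theorems \ref{th:cons}, \ref{th:upper} and \ref{th:clt}.

\begin{lemma}\label{lem:proj}
For all real $y,z$ and all $j\le J$,
\[
|\check F(y)-z|\le6\kappa r_j+\max_{i\le j}\,{\rm dist}\{z,I_i(y)\}.
\]
Moreover, $\|\widehat F-F_0\|\le\|\check F-F_0\|$.
\end{lemma}

\textbf{Proof:} At stage $j$ the current point lies in $I_j(y)$, so its distance to $z$ is at most $6\kappa r_j+{\rm dist}\{z,I_j(y)\}$. If $x'$ is the point of an interval $I$ nearest to $x$, then $|x'-z|\le\max\{|x-z|,{\rm dist}(z,I)\}$. Indeed, either $x'$ lies between $x$ and $z$, or $x'$ is also the point of $I$ nearest to $z$. Applying this at each later stage gives the first claim.

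Let $\eta=\|\check F-F_0\|$. The first formula in \eqref{est}, with $F_0$ in place of $\check F$, gives $\theta_p$. Hence $\hth_p\ge\theta_{p-\eta}$ if $p>\eta$, and $\hth_p\le\theta_{p+\eta}$ if $p<1-\eta$. So $\hth_p\le y$ holds when $p<F_0(y)-\eta$ and fails when $p>F_0(y)+\eta$. Integrating over $p$ gives the second claim. $\square$

\bigskip
Let $\mathcal C$ be the class of functions
\[
\II_{\{\hpi(\bX)<t,\ \hg(\bX)\le y\}},\quad A\II_{\{\hpi(\bX)<t,\ \hg(\bX)\le y\}},\quad A\II_{\{\hpi(\bX)<t,\ Y\le y\}},\quad A\II_{\{Y-\hg(\bX)\le y\}},
\]
with $t,y\in(-\infty,\infty]$, and let $\zeta=\sup_{f\in\mathcal C}|\PP_nf-\EE f|$. These sets are preimages of quadrants, so the VC dimension of $\mathcal C$ is bounded by an absolute constant. The expected supremum for the clean sample is therefore at most an absolute constant times $n^{-1/2}$ \cite[Theorems 2.6.4 and 2.14.1]{vw}. The outliers add at most $\eps$. By the bounded differences inequality, there is an absolute constant $C_0$ such that, with probability at least $1-e^{-x}$,
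\begin{equation}\label{zeta}
\zeta\le\eps+C_0\sqrt{(1+x)/n}.
\end{equation}

Let $H$ be the distribution of $Y-\hg(\bX)$ given $A=1$, and put
\[
\Delta_y(\bX)=\PP(Y\le y\mid\bX)-H\{y-\hg(\bX)\},
\]
\[
R_h(y)=\EE\Big[|\hpi(\bX)-\pi(\bX)|\int|K(z)|\,|\Delta_{y-hz}(\bX)|\,dz\Big].
\]

\begin{lemma}\label{lem:basic}
We have $\|\hH-H\|\le2\zeta/\bar\pi$ and $\sup_M|\PP_n\tau_M-\EE\tau_M|\le\zeta$. For all $j$ and $y$,
\begin{equation}\label{basic}
|\widetilde F_j(y)-S_{h_j}F_0(y)|\le\kappa r_j+M_j\{6\kappa\zeta/\bar\pi+R_{h_j}(y)\}.
\end{equation}
\end{lemma}

\textbf{Proof:} Write $f_y=A\II_{\{Y-\hg(\bX)\le y\}}$. The first claim follows from
\[
\bar\pi\{\hH(y)-H(y)\}=(\PP_nf_y-\EE f_y)+\hH(y)(\bar\pi-\PP_nA).
\]
Next, note that
\begin{equation}\label{mix}
\tau_M=\int_0^1\II_{\{\hpi<t/M\}}dt,\quad v_M=\int_0^M\II_{\{\hpi<1/t\}}dt,\quad H(y-\hg)=\int\II_{\{\hg\le y-t\}}dH(t).
\end{equation}
The first identity gives the second claim.

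Let $\overline F_M$ be \eqref{FM} with $H$ and $\EE$ in place of $\hH$ and $\PP_n$. Since $|1-Av_M|\le M$, replacing $\hH$ by $H$ changes \eqref{FM} by at most $2M\zeta/\bar\pi$. By \eqref{mix}, replacing $\PP_n$ by $\EE$ then changes it by at most $(2M+1)\zeta$. Thus $\|\widehat F_M-\overline F_M\|\le5M\zeta/\bar\pi$, simultaneously for all $M$. By MAR,
\begin{equation}\label{bias}
\overline F_M(y)-F_0(y)=\EE\{(\pi v_M-1)\Delta_y\},\qquad \pi v_M-1=(\pi-\hpi)v_M-\tau_M .
\end{equation}
Now apply $S_{h_j}$, and use $|\Delta_y|\le1$, $v_M\le M$ and $\EE\tau_{M_j}\le r_j+\zeta$. $\square$

\bigskip
Under \eqref{model} we can bound $\Delta_y$ by a coupling. Let $\bX'$ have the law of $\bX$ given $A=1$ and be independent of $(\bX,u)$, and put
\[
D=(g-\hg)(\bX')-(g-\hg)(\bX).
\]
Then $H$ is the law of $u+(g-\hg)(\bX')$, so $H\{y-\hg(\bX)\}=\PP(Y+D\le y\mid\bX)$. Consequently
\begin{equation}\label{couple}
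|\Delta_y(\bX)|\le\PP(|Y-y|\le|D|\mid\bX).
\end{equation}
The law of $\bX'$ is at most $1/\bar\pi$ times the law of $\bX$. Hence $D\to0$ in probability under B3(ii), and $\|D\|_\nu\le(1+1/\bar\pi)\|\hg-g\|_\nu$.

\bigskip
\textbf{Proof of Theorem \ref{th:cons}:} By \eqref{zeta} with $x=2\log n$ and the Borel--Cantelli lemma, $\zeta\to0$ a.s. Fix an outcome at which this convergence and those in B2 and B3 hold. Put
\[
E_n(y)=\sup_{0\le h\le\bar h_n}\{|S_hF_0(y)-F_0(y)|+R_h(y)\}.
\]
The first term is at most $\kappa\PP(|Y-y|\le\bar h_n)$. Under B3(i), the second is at most $\kappa\EE|\hpi_n-\pi|\to0$. Under B3(ii), it is at most $\kappa\PP(|Y-y|\le\bar h_n+|D|)$. In both cases, for each $t>0$,
\begin{equation}\label{En}
E_n(y)\le2\kappa\,\PP(|Y-y|\le t)+o(1)\qquad\text{uniformly in }y.
\end{equation}

Fix $j$. Since $\EE\tau_M\le\PP(\hpi_n\le1/M)$, B2 and Lemma \ref{lem:basic} give a finite $M^*$, depending on $j$, such that $M_i\le M^*$ for all $i\le j$ and all large $n$. By Lemmas \ref{lem:proj} and \ref{lem:basic}, for such $n$ and all $y$,
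\begin{equation}\label{point}
|\check F(y)-F_0(y)|\le6\kappa r_j+M^*\{6\kappa\zeta/\bar\pi+E_n(y)\}.
\end{equation}
If $F_0$ is continuous, or if B3(i) holds and $\bar h_n=0$, then $\|E_n\|\to0$. As $j$ is arbitrary, $\|\check F-F_0\|\to0$, and Lemma \ref{lem:proj} gives the second assertion.

In general, \eqref{En} and \eqref{point} show that $\check F(y)\to F_0(y)$ at every continuity point of $F_0$. We have
\[
\hth_p-\theta_p=\int\big(\II_{\{\check F(y)<p\}}-\II_{\{F_0(y)<p\}}\big)\,dy ,
\]
and under the condition on $p$ the integrand tends to zero for almost every $y$. Now take $j$ with $6\kappa r_j<\min(p,1-p)/2$, and $t=1$ in \eqref{En}. Since $\PP(|Y-y|\le1)\to0$ as $|y|\to\infty$, \eqref{point} shows that the integrand vanishes outside a fixed bounded interval for all large $n$. Dominated convergence completes the proof. $\square$

\bigskip
The next lemma is the main step towards Theorem \ref{th:upper}. It uses the concentration function to bound conditional probabilities of short intervals, and the density of $Y$ to bound their average.

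\begin{lemma}\label{lem:bias}
On $\cP_1(\cG_\omega;a,b)$, for every $h\in[0,1]$,
\[
\|R_h\|\le C\sup\{\alpha(t)\delta(t):\ h\le t\le1,\ t>0\},
\]
where $C$ depends only on $c$, $L$ and $K$.
\end{lemma}

\textbf{Proof:} Fix $y$. Let $V=Y+hU$, where $U$ is uniform on $[-1,1]$ and independent of everything else, and put $\xi_x=\PP(|V-y|\le x\mid\bX)$. The density of $V$ is at most $L$, so $\EE\xi_x\le2Lx$. Let $\xi$ be $\xi_x$ evaluated at $x=|D|$. By \eqref{couple},
\begin{equation}\label{Rxi}
R_h(y)\le2\sup|K|\ \EE(|\hpi-\pi|\,\xi).
\end{equation}

Put $\beta(t)=b\,m(t)^{-1/\nu}$ and $C_1=4/c$, so that $\|D\|_\nu\le C_1b$. We claim that there is a positive $t\in[h,1]$ such that
\begin{equation}\label{scale}
\delta(t)=\beta(t),\qquad\text{and}\qquad\xi_x\le3x/m(t)\quad\text{for all }x\ge x_0:=C_1\beta(t).
\end{equation}
If $h>0$ and $\beta(h)\le h$, take $t=h$. The density of $u+hU$ is at most $Q_G(2h)/(2h)\le1/m(h)$, which gives \eqref{scale}.

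Otherwise, let $t_i=\max(2^{-i},h)$ for $i\ge0$, and take the first $i$ with $\beta(t_i)>t_i$. It exists also when $h=0$, because $m\le2m(1)$ and $b>0$. It is not zero, because $\beta(1)\le1$. Let $t=t_{i-1}$. Then $\beta(t)\le t\le2t_i$ and $m(t)\le2m(t_i)$, so $\beta(t)\ge\beta(t_i)/2>t/4$. Hence $x_0\ge t$. For $x\ge t$, subadditivity gives
\[
\xi_x\le Q_G(2x)\le(1+2x/t)\,\omega(t)\le3x/m(t).
\]
This proves the claim.

Write $m=m(t)$ and let $1\le k\le2$. If $\nu<\infty$, then
\[
\EE\big[(|D|/x_0)^k\,\II_{\{|D|>x_0\}}\big]\le\EE(|D|/x_0)^\nu\le m .
\]
If $\nu=\infty$, the left side is zero. Splitting according to whether $|D|\le x_0$, we obtain
\[
\EE\xi^k\le(3x_0/m)^{k-1}\,\EE\xi_{x_0}+(3x_0/m)^k\,m\le(L+1)(3x_0/m)^k\,m .
\]
Thus $\|\xi\|_k\le3C_1(L+1)\,\delta(t)\,m^{1/k-1}$. In \eqref{Rxi}, the choice $k=1$ and the bound $|\hpi-\pi|\le1$ give $C\delta(t)$. H\"older's inequality with $1/k=1-1/\mu$ gives $Ca\,m^{-1/\mu}\delta(t)$. The smaller of the two is $C\alpha(t)\delta(t)$. $\square$

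\bigskip
\textbf{Proof of Theorem \ref{th:upper}:} The first inequality holds because $F_0$ is continuous and $\widehat F(\hth_p-)\le p\le\widehat F(\hth_p)$.

Let $r^*=\max(\eps,1/n,2L\rho)$. If $r^*>1$, the second inequality is trivial. Otherwise, let $j\le J$ be the largest index with $r_j\ge r^*$, so that $r_j\le2r^*$. Consider any $i\le j$. The function $\tau_{1/c}$ vanishes a.s.\ at every clean observation. Hence $\PP_n\tau_{1/c}\le\eps\le r_i$, and $M_i\le1/c$.

We also have $\|R_{h_i}\|\le C\rho$. In case (a) this is Lemma \ref{lem:bias} with $h=0$, since $\alpha(t)\delta(t)\le t$. In case (b), $h_i^s\ge2\rho$. Every positive $t\in[h_i,1]$ then has $t^s>\rho$, so $\alpha(t)\delta(t)\le\rho$ by \eqref{rho}, and Lemma \ref{lem:bias} applies again.

By \eqref{taylor} and \eqref{basic},
\begin{equation}\label{level}
\|\widetilde F_i-F_0\|\le2\kappa r_i+C(\zeta+\rho)\qquad\text{for all }i\le j.
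\end{equation}
Therefore ${\rm dist}\{F_0(y),I_i(y)\}\le C(\zeta+\rho)$. Lemma \ref{lem:proj} gives $\|\widehat F-F_0\|\le12\kappa r^*+C(\zeta+\rho)$, and the result follows from \eqref{zeta}. $\square$

\bigskip
For the lower bounds we perturb $\pi$ and $g$ on many small random cells, a device used in \cite{rtlv,bkw,js}. Here the perturbation must also preserve model \eqref{model}, the law of $u$ and the smoothness of $F_0$.

Let $\gamma=\min(p,1-p)/2$. Let $N_x$ be the normal law with mean $x$ and a variance, depending only on $s$, so large that $N_x\in\cF(s,1/4)$. For a finite measure $\lambda$ on $\RR$, let $|\lambda|$ be its mass and $\lambda_\delta$ its translate by $\delta$ to the right.

\begin{lemma}\label{lem:two}
Let $G$ and $\Lambda$ be distributions with $\Lambda*G\in\cF(s,1/2)$. Let $\lambda$ be a measure, $\delta>0$, and $\eta\in(0,1/2]$ a rational number, such that
\[
\lambda\le\gamma\Lambda,\qquad\lambda_\delta\le\gamma\Lambda,\qquad\eta|\lambda|^{1/\mu}\le a,\qquad\delta|\lambda|^{1/\nu}\le b .
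\]
Put $\Psi(y)=(\eta/2)\,(\lambda*G)\big((y-\delta,y]\big)$. With no outliers, every estimator satisfies $|F_0(\widetilde\theta)-p|\ge\Psi(0)/3$ with probability at least $1/4$ at some member of
\[
\cP_1(\{G\};0,b)\cup\cP_s(\{G\};a,b).
\]
If $s=1$ or $[\Psi]_s\le1/2$, this member can be taken in $\cP_s(\{G\};a,b)$.
\end{lemma}

\textbf{Proof:} Let $\Lambda^1=\gamma\Lambda+(1-\gamma)N_x$ and $F^1=\Lambda^1*G\in\cF(s,1/2)$. Since $\gamma<p<1-\gamma$, we can choose $x$, by continuity, so that $F^1(0)=p$. Put
\[
\lambda^1=\tfrac12\{(1-\eta)\lambda+(1+\eta)\lambda_\delta\}\le\Lambda^1 .
\]
Let $\bX$ be uniform on the unit cube. Choose measurable functions $\hg$, $Z\in\{0,1\}$ and $U$ of $\bX$ such that $U$ is uniform on $(0,1)$ and independent of $(\hg,Z)$, and
\[
\PP(Z=1,\ \hg\in\cdot)=\lambda,\qquad\PP(Z=0,\ \hg\in\cdot)=\Lambda^1-\lambda^1 .
\]
Let $\hpi\equiv1/2$. These fits are the same for all the laws constructed below.

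Let $q_0=1/2$ and $q_1=(1+\eta)/2$. Divide $(0,1)$ into $N$ equal cells, where $Nq_0$ and $Nq_1$ are integers. A law of type $i\in\{0,1\}$ is specified by a choice of $Nq_i$ cells. Let $W$ be the indicator that $U$ lies in a chosen cell, and set
\[
g=\hg+\delta ZW,\qquad
\pi=\frac{1-Z}2+\frac{ZW}{4q_i}+\frac{Z(1-W)}{4(1-q_i)} .
\]
Let $Y$ follow \eqref{model} with error law $G$. Then $0<\pi\le1$, $\bar\pi=1/2$, $|g-\hg|\le\delta Z$ and $|\pi-\hpi|\le\eta Z$. For type $0$ we have $\pi=\hpi$.

For type $1$, the law of $g(\bX)$ is $\Lambda^1$, so $F_0=F^1$. For type $0$, it is $\Lambda^1+(\eta/2)(\lambda-\lambda_\delta)\le2\Lambda^1$. In that case $F_0=F^0:=F^1+\Psi$, and $F^0\le2F^1$ as measures. In particular $[F^0]_1\le1$. Thus the laws of type $1$ belong to $\cP_s(\{G\};a,b)$ and those of type $0$ belong to $\cP_1(\{G\};0,b)$. The latter also belong to $\cP_s(\{G\};a,b)$ if $s=1$ or $[\Psi]_s\le1/2$.

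Now choose the cells uniformly at random and let $N\to\infty$. With probability at least $1-n^2/N$, the values $U_1,\dots,U_n$ lie in different cells. Given the covariates, $W_1,\dots,W_n$ are then a sample without replacement from a population with proportion $q_i$ of ones. So the averaged law of the data of type $i$ converges in total variation to the law of an i.i.d.\ sample in which $W$ is Bernoulli$(q_i)$ and independent of $\bX$. In this limit, given $\bX$ with $Z=1$, each of the events $\{A=1,W=0\}$ and $\{A=1,W=1\}$ has probability $1/4$, for both values of $i$. The two limiting laws of $(\bX,A,AY)$ therefore coincide. For large $N$, the two averaged laws are within $1/2$ in total variation.

Finally, no number $\theta$ satisfies $|F^i(\theta)-p|<\Psi(0)/3$ for both $i$. Since $F^0(0)=p+\Psi(0)$, such a $\theta$ would be negative. The interval $(\theta,0]$ would then have mass greater than $2\Psi(0)/3$ under $F^0$ and less than $\Psi(0)/3$ under $F^1$, contradicting $F^0\le2F^1$. Hence the two averaged probabilities of an error of at least $\Psi(0)/3$ add up to at least $1/2$, and the lemma follows. $\square$

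\bigskip
\textbf{Proof of Theorems \ref{th:lower} and \ref{th:aipw}:} It is enough to obtain the lower bounds $\rho$, $\rho^\circ$ and $\max(n^{-1/2},\eps)$ separately, up to constants. For the first two we may assume $a>0$, since otherwise they vanish.

Fix $h\in(0,1]$ and an infinitely differentiable $\psi:\RR\to[0,1]$ that equals $1$ on $[-2,0]$ and vanishes outside $(-3,1)$. We will use the following elementary fact: if $\|f^{(i)}\|\le Bh^{-i}$ for $i=\ell,\ell+1$, then $[f]_s\le2Bh^{-s}$.

\medskip
\emph{Case (i).} Let $k=\lceil2/\omega(h)\rceil\le3/\omega(h)$ and $w=8\omega(h)/\omega(1)\ge4h$. Let $G$ be uniform on $\bigcup_{i=0}^{k-1}[iw,iw+h]$. For $t\le h$,
\[
Q_G(t)\le\frac t{kh}\le\frac{t\,\omega(h)}{2h}\le\omega(t),
\]
and for $h\le t\le1$,
\[
Q_G(t)\le\frac{1+t/w}k\le\frac{\omega(h)}2+\frac{t\,\omega(1)}{16}\le\omega(t).
\]
So $G\in\cG_\omega$. Let $\Lambda=N_0$ and $\delta=\delta(h)$, and let $\lambda$ have density $c_2f$, where
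\[
f(x)=\sum_{i=0}^{k-1}\psi\{(x+iw)/h\}.
\]
The summands are nonzero on disjoint sets, and $\lambda$ and $\lambda_\delta$ are carried by $[-3-24/\omega(1),\,2]$. For a small constant $c_2\le1/12$, both measures are therefore at most $\gamma\Lambda$, and $|\lambda|\le4c_2kh\le m(h)$. Thus Lemma \ref{lem:two} applies for every positive rational $\eta\le\alpha(h)/2$. We have
\begin{equation}\label{Psi}
\Psi(y)=\frac{c_2\eta}2\int_0^\delta(f*G)(y-x)\,dx .
\end{equation}
Since $f*G=1$ on $[-h,0]$ and $\delta\le h$, we get $\Psi(0)=c_2\eta\delta/2$. The $i$th derivative of $f$ is bounded by a constant times $h^{-i}$, so
\begin{equation}\label{smooth}
[\Psi]_s\le C_2\,\Psi(0)\,h^{-s},
\end{equation}
with $C_2$ depending only on $s$.

Taking $\eta\ge\alpha(h)/4$ makes $\Psi(0)$ of order $\alpha(h)\delta(h)$. Choosing $h$ to attain half the supremum that defines $\rho_1(\omega)$ proves Theorem \ref{th:aipw} in this case. For Theorem \ref{th:lower}, note that $\Psi(0)$ is proportional to $\eta$. We can therefore choose $\eta$ so that $\Psi(0)\le h^s/(2C_2)$ and $\Psi(0)$ is of order $\min\{h^s,\alpha(h)\delta(h)\}$. Then $[\Psi]_s\le1/2$, and we choose $h$ to attain half the supremum in \eqref{rho}.

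\medskip
\emph{Case (ii).} Let $\omega=Q_G$, and choose $z$ with $\PP(z\le u\le z+h)\ge Q_G(h)/2$. Let $\Gamma$ be the uniform law on $[-z-2h,-z+h]$, and put
\[
q=\omega(1)m(h)/4\le1/2,\qquad\Lambda=q\Gamma+(1-q)N_0 .
\]
The density of $\Gamma*G$ is at most $Q_G(3h)/(3h)\le1/m(h)$, so $\Lambda*G\in\cF(1,1/2)$. Let $\lambda$ be the restriction of $\gamma q\Gamma$ to $[-z-2h,-z]$. Then $|\lambda|\le m(h)$, and Lemma \ref{lem:two} applies with $\delta=\delta(h)$ and a rational $\eta\in[\alpha(h)/4,\alpha(h)/2]$. On $[-h,0]$, the density of $\lambda*G$ is at least
\[
\frac{\gamma q}{3h}\cdot\frac{Q_G(h)}2=\frac{\gamma\,\omega(1)}{24}.
\]
Hence $\Psi(0)\ge\gamma\,\omega(1)\,\alpha(h)\delta(h)/192$, and it remains to optimize over $h$.

\medskip
\emph{Case (iii).} Take $z$ as in case (ii) and $\Lambda=N_{-z}$. Let $\lambda$ have density $c_2f$, with $f(x)=\psi\{(x+z)/h\}$. For a small constant $c_2$ we have $|\lambda|\le h$, and Lemma \ref{lem:two} applies with
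\[
\delta=\min(h,bh^{-1/\nu}),\qquad\eta\le\tfrac12\min(1,ah^{-1/\mu}).
\]
Formula \eqref{Psi} still holds. Now $f*G\ge Q_G(h)/2$ on $[-h,0]$, so $\Psi(0)\ge c_2\eta\delta\,Q_G(h)/4$. The $i$th derivative of $f*G$ is at most a constant times $h^{-i}Q_G(4h)\le4h^{-i}Q_G(h)$. Hence \eqref{smooth} holds again, and both theorems follow as in case (i).

\medskip
\emph{The term $\max(n^{-1/2},\eps)$.} Take any $G\in\cG$ and $\pi=\hpi\equiv1/2$. Let $g=\hg$ be the first coordinate of $\bX$, let the other coordinates be zero, and give $g(\bX)$ the law $qN_{-x}+(1-q)N_x$. Consider the two values $q=p\pm\eta$, where $\eta=c_3\max(n^{-1/2},\eps)$ and $c_3$ is small, depending only on $p$. Both laws belong to $\cP_s(\cG;a,b)$. For large $x$ we have $|F_0(0)-q|\le\eta/2$ under each of them, so no $\theta$ satisfies $|F_0(\theta)-p|<\eta/2$ under both.

It remains to make the two laws of the observed sample differ by at most $1/2$ in total variation. If $\eps\le n^{-1/2}$, this holds without outliers by Pinsker's inequality, since the Kullback--Leibler divergence of the samples is at most a constant times $n\eta^2=c_3^2$. If $\eps>n^{-1/2}$, couple the clean samples so that each pair of observations differs with probability at most $2\eta$. By Markov's inequality, at most $\eps n$ pairs differ with probability at least $1-2c_3\ge1/2$. On that event the contamination turns the first sample into the second. $\square$

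\bigskip
\textbf{Proof of Theorem \ref{th:clt}:} We condition on the fits. Since $a_n\to0$, we have $\pi(\bX)\ge c$ a.s. Also, $\zeta=O_P(n^{-1/2})$.

We use the following standard fact. Let $\mathcal H_n$ consist of the signed mixtures, with total weight bounded by a fixed constant, of the functions in $\mathcal C$ and in the analogous class formed with $(\pi,g)$. By \cite[Theorem 2.6.9]{vw}, its uniform $L_2$ entropy at radius $t$ is at most $Ct^{-v}$, where $C$ and $v<2$ do not depend on $n$. The local maximal inequality \cite[Theorem 2.1]{vw2} then shows that $\sup_{\mathcal H_n}|\PP_n^0\phi-\EE\phi|=O_P(n^{-1/2})$ and that, whenever $t_n\to0$,
\begin{equation}\label{equi}
\sup\{|\PP_n^0\phi-\EE\phi|:\ \phi\in\mathcal H_n,\ \EE|\phi|\le t_n\}=o_P(n^{-1/2}).
\end{equation}
By \eqref{mix}, all the functions to which we apply this belong to $\mathcal H_n$.

Let $F^*(y)=\PP_n^0\varphi_y$. Since $\EE\varphi_y=F_0(y)$, we have $\|F^*-F_0\|=O_P(n^{-1/2})$. We first prove that
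\begin{equation}\label{lin}
\|\check F-F^*\|=o_P(n^{-1/2}).
\end{equation}
Take $j$ as in the proof of Theorem \ref{th:upper}, so that $r_j=o(n^{-1/2})$. By Lemma \ref{lem:proj}, it suffices to show that ${\rm dist}\{F^*(y),I_i(y)\}=o_P(n^{-1/2})$, uniformly in $y$ and $i\le j$. For the indices with $r_i\ge n^{-1/3}$, \eqref{level} shows that all these distances are zero with probability tending to one.

Consider now the indices $i\le j$ with $r_i<n^{-1/3}$. All the estimates below are uniform in these $i$ and in $y$. We have $\widetilde F_i(y)=\PP_n\phi_{i,y}$, where
\[
\phi_{i,y}=\int K(z)\Big[Av_{M_i}\II_{\{Y\le y-h_iz\}}+(1-Av_{M_i})\hH(y-h_iz-\hg)\Big]dz .
\]
These functions are uniformly bounded, because $M_i\le1/c$. We also have $h_i\le n^{-1/(3s)}$ and $\EE\tau_{M_i}\le r_i+\zeta=o_P(1)$. From $1/\hpi-v_M=\tau_M/\hpi$ we get $\EE|v_{M_i}-1/\pi|=o_P(1)$. Moreover, $\|\hH-H\|=O_P(n^{-1/2})$, and for $|z|\le1$ the coupling used in \eqref{couple} gives
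\[
\EE|H(y-h_iz-\hg)-G(y-g)|\le\PP(|Y-y|\le h_i+|D|)\to0,
\]
because $F_0$ is Lipschitz and $b_n\to0$. It follows that $\EE|\phi_{i,y}-\varphi_y|=o_P(1)$. By \eqref{equi} and $\eps_n=o(n^{-1/2})$,
\[
\widetilde F_i(y)-F^*(y)=\EE\phi_{i,y}-F_0(y)+o_P(n^{-1/2}),\qquad\EE\tau_{M_i}\le r_i+o_P(n^{-1/2}).
\]
Replacing $\hH$ by $H$ changes $\EE\phi_{i,y}$ by at most $\kappa\|\hH-H\|\,\EE|1-\pi v_{M_i}|=o_P(n^{-1/2})$, and turns it into $S_{h_i}\overline F_{M_i}(y)$. By \eqref{taylor}, \eqref{bias} and $\|R_{h_i}\|\le C\rho_n$,
\[
\|S_{h_i}\overline F_{M_i}-F_0\|\le\kappa r_i+\kappa\,\EE\tau_{M_i}+C\rho_n .
\]
Hence $\|\widetilde F_i-F^*\|\le2\kappa r_i+o_P(n^{-1/2})$, which proves \eqref{lin}.

Now put $W_n=F^*(\theta_p)-p=O_P(n^{-1/2})$ and $\theta^*=\theta_p-W_n/f$, and fix $t>0$. By \eqref{lin} and \eqref{equi},
\[
\check F(y)=F_0(y)+W_n+o_P(n^{-1/2})\qquad\text{uniformly for }|y-\theta_p|\le n^{-1/4}.
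\]
Outside this interval, $\check F-p$ has the sign of $y-\theta_p$ with probability tending to one, because $\|\check F-F_0\|=O_P(n^{-1/2})$. Finally,
\[
F_0(\theta^*\pm tn^{-1/2})+W_n=p\pm ftn^{-1/2}+o_P(n^{-1/2}).
\]
Since $F_0$ is monotone, with probability tending to one we have $\check F<p$ to the left of $\theta^*-tn^{-1/2}$ and $\check F>p$ to the right of $\theta^*+tn^{-1/2}$. On this event, \eqref{est} gives $|\hth_p-\theta^*|\le tn^{-1/2}$. As $t$ is arbitrary, the expansion follows, and the central limit theorem gives the limit law. $\square$

\end{document}
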